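# Dropout without an Inference Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout trains a random network and deploys a deterministic one. In deep nonlinear networks the mean of the first differs from the output of the second, and existing methods only bound or reduce this *inference gap*. In this work, we ask whether the noise can be chosen so that the gap vanishes for all weights. We show that it can. If surviving units receive a suitable random complex phase, an ordinary real GELU network of any depth equals the mean of its dropout ensemble, at every drop rate. We then characterize what any such scheme can achieve. The gap can be made zero if and only if the activation is entire. Under mean-field weight scaling, it can be made exponentially small in the width if and only if the activation is real analytic, while for ReLU no scheme improves the exponent of standard dropout. Finally, we prove that complex structure is forced: among units of any dimension that do not reduce to smaller ones, every non-affine gap-free unit is holomorphic. Our mask has the smallest possible amplitude, $(1+q)/(1-q)$ at drop rate $q$.

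## 1 Introduction

Dropout (Hinton et al., 2012; Srivastava et al., 2014) regularizes a neural network by deleting random units during training. At test time, each random mask is replaced by its mean, and one forward pass stands in for the ensemble average. This substitution is exact when the output is affine in each mask separately, as in linear networks. It is also exact for the normalized geometric mean of one logistic or softmax layer (Baldi & Sadowski, 2013). For deep nonlinear networks it is an approximation, whose quality Warde-Farley et al. (2014) studied empirically.

Ma et al. (2017) called the error the inference gap, and called a layer without it *expectation-linear*. They remarked that the exact property essentially forces an affine layer. They therefore bounded an approximate version and used it as a penalty. Related methods distill the ensemble (Bulò et al., 2016) or penalize disagreement between masks (Zolna et al., 2018). Manita et al. (2022) obtain an arbitrarily small gap for specially constructed networks with many replicated edges. All of these works fix the noise and adjust the network.

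In this work, we keep the deployed network and adjust the noise: *for which activations is there a form of dropout that is expectation-linear for all weights, and what must it look like?* We allow units to carry extra coordinates during training, and make three contributions.

- We construct a dropout scheme with no gap at any depth and describe its regularizer (§3).
- We determine exactly which activations admit a zero gap and which admit an exponentially small one (§4).
- We show that gap-free nonlinearity requires a complex structure, and that our mask is optimal (§5).

Several ingredients have precedents. Our construction rests on the Poisson formula and Harnack's inequality. Complex perturbations remove bias in measurement-error models (Stefanski, 1989) and in equilibrium propagation (Laborieux & Zenke, 2022). Nazarov & Burnaev (2020) use complex Gaussian dropout to sparsify complex networks. Holomorphic and harmonic activations appear in approximation theory (Voigtlaender, 2020; Park & Wojtowytsch, 2022; Geuchen et al., 2023), from which we borrow the device of differentiating inside the closure of a network class. The gradient identity in Appendix C is familiar from harmonic morphisms (Fuglede, 1978). Theorem 3 is analogous to the result of Nacu & Peres (2005) that fast simulation of coins characterizes real analytic functions.

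## 2 Dropout Architectures

In this section we fix notation and specify the schemes over which we optimize.

### 2.1 Networks and Notations

**Definition 1 (Architecture).** An *architecture* $(V,A,\phi,\Gamma)$ consists of

- a finite-dimensional real normed space $V$ of unit states;
- a linear space $A\subseteq \mathrm{End}(V)$ of weights, containing the identity $I$;
- a continuous activation $\phi:V\to V$;
- a bounded random mask $\Gamma\in\mathrm{End}(V)$ with $\mathrm E[\Gamma]=I$.

Its *drop rate* is $q=\Pr(\Gamma=0)$.

A network over the architecture has input $H^{(0)}=x\in V^{n_0}$ and layers

$$H^{(l)}_i=\phi_{l,i}\Big(b^{(l)}_i+\sum_j W^{(l)}_{ij}\,\Gamma^{(l)}_j H^{(l-1)}_j\Big),\qquad l=1,\dots,L. \tag{1}$$

Here $W^{(l)}_{ij}\in A$, $b^{(l)}_i\in V$, and the masks are independent copies of $\Gamma$. Each $\phi_{l,i}$ is either $\phi$ or the identity, so linear readouts and skip connections are included. We write $h^{(l)}$ for the deterministic pass, in which every mask is $I$.

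**Definition 2 (Expectation-linear Architecture).** An architecture is *expectation-linear* if $\mathrm E[H^{(L)}]=h^{(L)}$ for every network over it and every input.

### 2.2 Realizations and Their Gap

**Definition 3 (Realization).** An architecture *realizes* a function $\sigma:\mathbb R\to\mathbb R$ if there is a unit vector $\mathbf e\in V$ with $\phi(t\mathbf e)=\sigma(t)\mathbf e$ for all real $t$. A network is *real* if its weights lie in $\mathbb RI$ and its biases and inputs lie in $\mathbb R\mathbf e$.

The deterministic pass of a real network is an ordinary network with activation $\sigma$. The choice of realization affects only training. Standard dropout is the realization with $V=\mathbb R$ and $\Gamma\in\{0,1/(1-q)\}$.

For $K\ge1$, consider real networks with $L$ layers and at most $n$ units per layer, the input layer included. Require the weights to have magnitude at most $K/n$, and the biases and inputs at most $K$. Let

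$$\Delta_n(L,K)=\sup\big\|\mathrm E[H^{(L)}_i]-h^{(L)}_i\big\|, \tag{2}$$

where the supremum is over these networks, inputs and output units. This is the mean-field scaling. Every real network and input is covered by some $(n,L,K)$.

## 3 Holomorphic Dropout

In this section we construct an expectation-linear architecture at every drop rate, and then examine its training objective.

### 3.1 A Mask with No Inference Gap

Fix $q\in(0,1)$ and set

$$R=\frac{1+q}{1-q},\qquad P_R(\theta)=\frac{R^2-1}{|Re^{i\theta}-1|^2}.$$

The Poisson kernel $P_R$ has average $1$ and minimum $(R-1)/(R+1)=q$. Hence the following defines a probability law $\mu_q$ on $\mathbb C$:

$$\gamma=0\ \text{ with probability } q,\qquad \gamma=Re^{i\theta}\ \text{ with density } \frac{P_R(\theta)-q}{2\pi}\ \text{ on }[0,2\pi). \tag{3}$$

We call multiplication by $\gamma\sim\mu_q$ *holomorphic dropout*. For example, at $q=1/2$ a surviving unit is multiplied by $3$ and rotated.

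**Theorem 1.** *Suppose that $V$ is a complex vector space, the weights are complex-linear, $\phi$ is entire, and*

$$\mathrm E[Q(\Gamma x)]=Q(x)\quad\text{for all } x\in V \text{ and all holomorphic polynomials } Q. \tag{4}$$

*Then the architecture is expectation-linear. For $V=\mathbb C$, the mask $\mu_q$ satisfies (4).*

Theorem 1 (proof in Appendix A.1) applies to real networks with polynomial, sine, erf or GELU activations, since all of these are entire. It places no condition on depth, width or weights. If the real parts of the outputs serve as logits, the deterministic softmax is exactly the normalized geometric mean of the ensemble. The classical one-layer identity thus extends to every depth.

The noise is of the usual size. The variance of $\operatorname{Re}\gamma$ is $q(3+q)/(2(1-q))$, less than twice that of the standard mask.

### 3.2 The Training Objective

Consider a real network with one output. Let $\lambda$ be a real linear functional with $\lambda(\mathbf e)=1$, such as the real part in holomorphic dropout. Put $F=\lambda(H^{(L)})$ and $f=\lambda(h^{(L)})$. For a set $U$ of masked units, let $f_{-U}$ be the deterministic output with those units deleted. The interaction of a set $T$ of units is

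$$\partial_Tf=\sum_{U\subseteq T}(-1)^{|U|}f_{-U}.$$

**Theorem 2.** *Suppose that a realization has drop rate $q>0$ and no gap on any real network. Then $\ell(f)\le\mathrm E[\ell(F)]$ for every convex loss $\ell$, and for every label $y$,*

$$\mathrm E[(F-y)^2]-(f-y)^2=\operatorname{Var}F\ \ge\ \sum_{T\ne\emptyset}\Big(\frac q{1-q}\Big)^{|T|}(\partial_Tf)^2. \tag{5}$$

By Theorem 2 (proof in Appendix A.2), the training objective bounds the loss of the deployed network. The penalty in (5) is nonnegative and independent of the label. Both properties fail for standard dropout in deep networks (Helmbold & Long, 2017). For a linear model, the last sum is the usual dropout penalty. In general it controls co-adaptation of every order, with no Taylor approximation.

## 4 Activations That Can Be Expectation-Linearized

Logistic, tanh and ReLU units are not entire, so Theorem 1 does not cover them. One might hope that a larger state space or another mask would. In this section we optimize over all realizations.

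**Theorem 3.** *Let $\sigma$ be continuous, fix $q\in(0,1)$, and consider realizations of $\sigma$ with drop rate $q$.*

*(i) The following are equivalent:*

- *$\sigma$ is the restriction of an entire function;*
- *some realization has $\Delta_n(L,K)=0$ for all $n,L,K$;*
- *some realization has $\Delta_n(1,K)^{1/n}\to0$ for every $K$.*

*(ii) The following are equivalent:*

- *$\sigma$ is real analytic;*
- *some realization has $\Delta_n(L,K)\le Ce^{-\kappa n}$ for all $n,L,K$, with $C,\kappa>0$ depending on $L,K$ but not on $n$;*
- *some realization satisfies this bound for $L=1$ and every $K$.*

*(iii) If $\sigma$ is ReLU, every realization has $\Delta_n(1,1)\ge n^{-1/2-o(1)}$.*

*In (i) and (ii) one can take $V=\mathbb C$ with the mask $\mu_q$.*

Table 1 compares Theorem 3 (proof in Appendix B) with standard dropout, whose one-layer rates follow from the central limit theorem and Taylor's formula.

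**Table 1:** Decay of the worst-case one-layer gap with the width $n$. The upper bounds in the last two rows of the right column hold at every fixed depth.

| Activation | Standard dropout | Best realization |
|---|---|---|
| ReLU | $\Theta(n^{-1/2})$ | $n^{-1/2-o(1)}$ |
| logistic, tanh, softplus, SiLU | $\Theta(n^{-1})$ | exponential, not superexponential |
| GELU, erf, sine | $\Theta(n^{-1})$ | $0$ |

The lower bounds use only a single unit with equal real inputs. They make no use of the dimension of $V$ or of how survivors are transformed, beyond boundedness. The obstruction comes from dropping itself: the number of surviving inputs is binomial, and averaging over it smooths the activation.

In the scaling (2), the complex realizations also have output variance $O(1/n)$ for fixed $L,K$. The smaller gap therefore does not change the usual order of the variance.

## 5 The Structure of Expectation-Linear Architectures

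We have used complex numbers as a convenient construction. In this section we show that they arise from expectation-linearity itself, and derive the optimal size of the mask.

### 5.1 Complex Structure Is Necessary

Call a mask *nondegenerate* if no nonzero linear functional $\lambda$ satisfies $\lambda\circ\Gamma=\lambda$ almost surely. Every mask with positive drop rate is nondegenerate.

**Theorem 4.** *Let an expectation-linear architecture have a nondegenerate mask. Then $\phi$ is real analytic. In a suitable basis, all weights and all Jacobians $D\phi(z)$ are block upper triangular, and each diagonal block has one of two types.*

*(a) The block of $D\phi(z)$ does not depend on $z$.*

*(b) The block has a complex structure for which the corresponding blocks of all weights and Jacobians are complex-linear. The block of $D\phi(z)$ equals $G(\Pi z)$, where $\Pi:V\to\mathbb C^m$ is real-linear and surjective and $G$ is a nonconstant entire matrix function. Moreover,*

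$$\mathrm E[Q(\Pi\Gamma x)]=Q(\Pi x)\quad\text{for all } x\in V\text{ and all holomorphic polynomials } Q. \tag{6}$$

*If the architecture realizes a non-affine $\sigma$, a block of type (b) occurs.*

Theorem 4 (proof in Appendix C.1) becomes a complete classification when the unit cannot be reduced to a smaller one.

**Definition 4 (Simple Architecture).** An architecture is *simple* if there is no subspace $0\ne U\ne V$ that is invariant under $A$ and satisfies $\phi(z+u)-\phi(z)\in U$ for all $z\in V$, $u\in U$.

Real, complex and quaternion networks, with weights from the respective algebra, are simple for every activation. So are vector-valued units with arbitrary matrix weights.

**Theorem 5.** *Consider a simple architecture with a non-affine activation and a nondegenerate mask. It is expectation-linear if and only if $V$ has a complex structure for which the weights are complex-linear, $\phi$ is entire, and (4) holds.*

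Theorem 5 (proof in Appendix C.2) is the converse of Theorem 1. In odd dimension it leaves only affine activations. The remark of Ma et al. (2017), read as a statement about all weights, is the case $\dim V=1$.

### 5.2 The Optimal Mask

Let $\|\Gamma\|_\infty$ be the essential supremum of the operator norm of $\Gamma$. Having mean $I$ already forces $\|\Gamma\|_\infty\ge1/(1-q)$, with equality for standard dropout.

**Theorem 6.** *Let an expectation-linear architecture have drop rate $q>0$ and a block of type (b). Then $\Gamma$ takes infinitely many values and, for every norm on $V$,*

$$\|\Gamma\|_\infty\ge\frac{1+q}{1-q}.$$

*Among complex scalar masks with drop rate $q$ that satisfy (4), only $\mu_q$ attains equality.*

By Theorem 6 (proof in Appendix C.3), closing the gap costs exactly a factor $1+q$ in amplitude, and higher-dimensional units cannot lower this cost.

## 6 Conclusions

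We have shown that the inference gap of a deep network can be removed by the choice of noise alone, precisely when the activation is entire. For simple non-affine units, holomorphic dropout in the general form of Theorem 1 is the only way to obtain an expectation-linear architecture.

We report no experiments and make no claim about test accuracy. Entire activations can grow quickly off the real axis, so the training variance may be large when the weights are unconstrained. The constants in Theorem 3(ii) also depend on the depth. Controlling these effects in practical training remains to be studied.

# Appendix

## A Holomorphic Dropout

### A.1 Proof of Theorem 1

The mask is bounded, and the Taylor series of an entire function converges uniformly on bounded sets. So (4) gives $\mathrm E[g(\Gamma x)]=g(x)$ for every entire $g$.

Fix the masks of the layers before $l$, and set those after $l$ to $I$. The output is then an entire function of the vectors $\Gamma^{(l)}_jH^{(l-1)}_j$, in which the $H_j^{(l-1)}$ are fixed. Averaging the independent masks $\Gamma_j^{(l)}$ one at a time replaces each by $I$. Doing this for $l=L,L-1,\dots,1$ gives $\mathrm E[H^{(L)}]=h^{(L)}$.

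Finally, $P_R(\theta)=\sum_{k\in\mathbb Z}R^{-|k|}e^{ik\theta}$. For $\gamma\sim\mu_q$ and $k\ge1$,

$$\mathrm E[\gamma^k]=\frac{R^k}{2\pi}\int_0^{2\pi}e^{ik\theta}\big(P_R(\theta)-q\big)\,d\theta=1,$$

which is (4). ∎

### A.2 Proof of Theorem 2

Since $\mathrm E[F]=f$, the first claim is Jensen's inequality, and the equality in (5) is the bias–variance decomposition.

Let $\xi_j$ indicate that unit $j$ is dropped. Conditioning on all units in $U$ being dropped is the same as setting their outgoing weights to zero. The result is another real network, so its mean is $f_{-U}$. Hence $\mathrm E[F\prod_{j\in U}\xi_j]=q^{|U|}f_{-U}$, and

$$\mathrm E\Big[F\prod_{j\in T}(\xi_j-q)\Big]=\sum_{U\subseteq T}(-q)^{|T|-|U|}q^{|U|}f_{-U}=(-q)^{|T|}\partial_Tf.$$

For nonempty $T$, the products $\prod_{j\in T}(\xi_j-q)$ are centered and mutually orthogonal, with squared norms $(q(1-q))^{|T|}$. Bessel's inequality gives (5). ∎

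## B Proof of Theorem 3

In both (i) and (ii), the second statement implies the third. In (i), the first implies the second by Theorem 1. We prove the remaining implications and (iii).

### B.1 Analytic Activations Have an Exponentially Small Gap

A real analytic $\sigma$ extends holomorphically to an open neighborhood of $\mathbb R$. Multiplying by a smooth cutoff gives a smooth $\phi:\mathbb C\to\mathbb C$ that extends $\sigma$ and is holomorphic on a smaller open set $\Omega\supset\mathbb R$. We use this $\phi$ with the mask $\mu_q$.

Fix $L,K$ and a network as in (2). Regard its pre-activations and states as functions of its $N\le Ln$ masks, each ranging over the disc $|z|\le R$. There is a constant $B$, independent of $n$ and of the network, such that:

1. all these functions have modulus at most $B$;
2. changing one mask changes each of them by at most $B/n$.

For the first claim, states bounded by $s$ give pre-activations bounded by $K+KRs$, and we induct on the layer. For the second, one mask changes the next pre-activations by $O(1/n)$. The function $\phi$ is Lipschitz on bounded sets, and each later weighted sum multiplies the largest change by at most $KR$. The second claim and the Efron–Stein inequality also bound the output variance by $LB^2/n$. This part of the argument applies equally when $\phi$ is entire.

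Choose $r>0$ so that $\Omega$ contains every point within distance $2r$ of $[-B,B]$, and let $n\ge B/r$. Enumerate the masks and put

$$\gamma^{[j]}=(\gamma_1,\dots,\gamma_j,1,\dots,1).$$

Write $a_v$ for the pre-activation of unit $v$, so that $a_v(\gamma^{[0]})\in[-B,B]$. Let $\tau$ be the first $j$ such that $|a_v(\gamma^{[j]})-a_v(\gamma^{[0]})|>r$ for some $v$. Put $\tau=\infty$ if there is none.

Suppose $j<\min(\tau,N)$, and replace coordinate $j+1$ of $\gamma^{[j]}$ by $z$. For $|z|\le R$, every pre-activation lies within $r+B/n\le 2r$ of $[-B,B]$, hence in $\Omega$. By continuity it lies in $\Omega$ on a slightly larger disc too. Every pre-activation and state is therefore a holomorphic function $g(z)$ on that disc. Its Taylor series and $\mathrm E[\gamma^k]=1$ give $\mathrm E[g(\gamma_{j+1})]=g(1)$.

Thus all pre-activations and states, evaluated along $\gamma^{[j\wedge\tau]}$, are martingales with increments at most $B/n$. Apply Azuma's inequality to real and imaginary parts, and take a union bound over the units:

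$$\Pr(\tau\le N)\le4Ln\exp\Big(-\frac{r^2n}{4LB^2}\Big).$$

For an output $H$ with deterministic value $h$, we have $\mathrm E[H(\gamma^{[N\wedge\tau]})]=h$. The stopped and unstopped outputs agree when $\tau=\infty$. Hence

$$|\mathrm E[H]-h|\le2B\Pr(\tau\le N)\le8BLn\exp\Big(-\frac{r^2n}{4LB^2}\Big).$$

Adjusting the constants absorbs the factor $n$ and the finitely many $n<B/r$. ∎

### B.2 A Bound on Finite Differences

Fix any realization with drop rate $q$, and put $p=1-q$. Write $\|Q\|_1$ for the sum of the absolute coefficients of a polynomial; this norm is submultiplicative. Since the binomial distribution is unimodal,

$$\varepsilon_c:=\|(z-1)(q+pz)^c\|_1=2\max_i\binom ci p^iq^{c-i}=O(c^{-1/2}).$$

Define

$$\delta_s^k\sigma(x)=\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(x+js),\qquad M_K=\sup_{\|v\|\le K(1+\|\Gamma\|_\infty)}\|\phi(v)\|.$$

**Lemma 7.** *Let $c,m,k$ be positive integers with $(c+m)k\le n$. If $|b|\le K$ and $|t|\le K/n$, then*

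$$|\delta^k_{mt}\sigma(b+ckt)|\le M_K(m\varepsilon_c)^k+2^k\Delta_n(1,K).$$

*Proof.* Let $\Gamma'_1,\Gamma'_2,\dots$ be independent copies of $\Gamma$ conditioned on $\Gamma\ne0$. Define a linear map $\Lambda$ from polynomials of degree at most $n$ to $V$ by

$$\Lambda[z^i]=\mathrm E\Big[\phi\Big(b\mathbf e+t\sum_{a=1}^i\Gamma'_a\mathbf e\Big)\Big].$$

Then $\|\Lambda[Q]\|\le M_K\|Q\|_1$.

Consider one unit with bias $b\mathbf e$ and $n$ inputs equal to $\mathbf e$. Give $j$ of the inputs weight $t$ and the others weight zero. The number of survivors among those $j$ is binomial, so the mean output is $\Lambda[w^j]$, where $w=q+pz$. Therefore

$$\|\Lambda[w^j]-\sigma(b+jt)\mathbf e\|\le\Delta_n(1,K),\qquad 0\le j\le n.$$

Combine these estimates using the coefficients of $w^{ck}(w^m-1)^k$ as a polynomial in $w$. Their absolute values sum to $2^k$, so

$$|\delta^k_{mt}\sigma(b+ckt)|\le\big\|\Lambda\big[(w^c(w^m-1))^k\big]\big\|+2^k\Delta_n(1,K).$$

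As a polynomial in $z$,

$$w^c(w^m-1)=p(z-1)w^c(1+w+\dots+w^{m-1}).$$

Its norm is at most $m\varepsilon_c$, because $\|w\|_1=1$. The lemma follows. ∎

### B.3 Necessity of Analyticity

Let $E_k(J)$ be the least uniform error in approximating $\sigma$ on a compact interval $J$ by polynomials of degree at most $k$. We use two classical results.

- **Whitney's theorem**, with the constant of Sendov (1987): $E_{k-1}(J)\le6\sup\{|\delta_s^k\sigma(x)|:x,\,x+ks\in J\}$.
- **Bernstein's theorem** (DeVore & Lorentz, 1993, Chapter 7): if $\limsup_kE_k(J)^{1/k}\le1/\varrho<1$, then $\sigma|_J$ extends holomorphically inside the ellipse whose foci are the endpoints of $J$ and whose semiaxes sum to $\varrho|J|/2$.

Let $J=[x_0-a,x_0+a]$, fix $c$, and take $K\ge\max\{1,|x_0|+2a(c+1)\}$. Given $x,x+ks\in J$, apply Lemma 7 with

$$m=1,\qquad t=s,\qquad b=x-cks,\qquad n=(c+1)k.$$

Its hypotheses hold because $|s|\le2a/k\le K/n$ and $|b|\le|x_0|+a+2ac\le K$. Whitney's theorem gives

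$$E_{k-1}(J)\le6\big(M_K\varepsilon_c^k+2^k\Delta_{(c+1)k}(1,K)\big). \tag{7}$$

Assume the third statement of (i). Then (7) gives $\limsup_kE_k(J)^{1/k}\le\varepsilon_c$ for every $c$, so this limit is zero. By Bernstein's theorem, $\sigma|_J$ has an entire extension. The interval is arbitrary, and extensions from nested intervals agree by the identity theorem.

Assume the third statement of (ii). Fix $x_0$, put $K=|x_0|+1$, and let $\kappa$ be the corresponding decay rate. Choose $c$ with $\varepsilon_c\le1/2$ and $e^{-\kappa(c+1)}\le1/4$, and then put $a=1/(2(c+1))$. Now (7) gives $E_{k-1}(J)=O(2^{-k})$. Hence $\sigma$ is analytic near $x_0$. ∎

### B.4 The Lower Bound for ReLU

Fix $\eta\in(0,1/2)$ and an integer $k\ge1/\eta$. For large $n$, Lemma 7 applies with $K=1$ and

$$t=\frac1n,\qquad m=\lfloor n^{1/2-\eta}\rfloor,\qquad c=\Big\lfloor\frac n{2k}\Big\rfloor,\qquad b=-\frac{ck+(k-1)m}n.$$

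The finite difference evaluates ReLU at the points $(j-k+1)m/n$ for $0\le j\le k$. Only the last is positive, so the difference equals $m/n$. Also $(m\varepsilon_c)^k=O(n^{-\eta k})=O(1/n)$. Therefore

$$\frac mn\le O(1/n)+2^k\Delta_n(1,1).$$

Since $m\to\infty$, this gives $\Delta_n(1,1)=\Omega(n^{-1/2-\eta})$ for every such $\eta$. ∎

## C Expectation-Linear Architectures

### C.1 Proof of Theorem 4

Let $\mathcal N$ be the closure, under locally uniform convergence, of the maps $V\to V$ computed by deterministic networks with one input and one output. It contains $A$, $\phi$ and the constants. It is closed under composition. It is also closed under real linear combinations, since identity units let us equalize depths and add outputs.

**Lemma 8.** *Every $f\in\mathcal N$ satisfies $\mathrm E[f(\Gamma x)]=f(x)$. There are linear coordinates on $V$ in which every $f\in\mathcal N$ is harmonic.*

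*Proof.* Let a network compute $f$, and condition on its input mask $\Gamma$. The layers after the first form an expectation-linear network, so the conditional mean of the output is $f(\Gamma x)$. The unconditional mean is $f(x)$. The identity passes to limits because $\Gamma$ is bounded.

Put $Z_x=(\Gamma-I)x$. Applying the identity to $z\mapsto f(b+t(z-x))$ gives $\mathrm E[f(b+tZ_x)]=f(b)$. If $f$ is smooth, two derivatives at $t=0$ give

$$\mathrm E\big[D^2f(b)(Z_x,Z_x)\big]=0. \tag{8}$$

By nondegeneracy, the sum of $\mathrm E[Z_x\otimes Z_x]$ over a basis of $V$ is positive definite. Choose coordinates in which this sum is the identity matrix. Summing (8) over the same basis shows that $f$ is harmonic.

The mollifications of an arbitrary $f\in\mathcal N$ are limits of linear combinations of its translates. They therefore lie in $\mathcal N$ and are harmonic. They converge locally uniformly to $f$, so $f$ is harmonic too. ∎

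In particular, $\phi$ is real analytic. Let $\mathcal A$ be the real algebra generated by $A$ and all the $D\phi(b)$. Since

$$D\phi(b)z=\lim_{\epsilon\to0}\frac{\phi(b+\epsilon z)-\phi(b)}\epsilon$$

locally uniformly, we have $\mathcal A\subseteq\mathcal N$.

Let $\mathcal R$ be the algebra of functions $V\to\mathcal A$, under pointwise multiplication, generated by the constant functions and by

$$z\mapsto D\phi(b+Mz),\qquad b\in V,\ M\in\mathcal A.$$

It is invariant under all substitutions $z\mapsto b+Mz$ of this form.

**Lemma 9.** *Every $X\in\mathcal R$ is harmonic and satisfies $\mathrm E[X(\Gamma x)]=X(x)$.*

*Proof.* For $g\in\mathcal N$, the map

$$D\phi(b+Mz)\,g(z)=\lim_{\epsilon\to0}\frac{\phi(b+Mz+\epsilon g(z))-\phi(b+Mz)}\epsilon$$

belongs to $\mathcal N$. So does $Mg$ for $M\in\mathcal A$. Thus multiplication by each generator of $\mathcal R$ preserves $\mathcal N$, and hence so does multiplication by $X$. Take $g$ constant and apply Lemma 8. ∎

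We now prove the theorem. Choose a composition series $0=V_0\subset\dots\subset V_s=V$ of $V$ as an $\mathcal A$-module. A basis adapted to it gives the block triangular form. Fix one factor, and let $\rho$ be the representation of $\mathcal A$ on it.

The algebra $\mathcal S=\rho(\mathcal A)$ is finite-dimensional and has a faithful simple module. It is therefore simple, and its center $\mathbb K$ is $\mathbb R$ or $\mathbb C$. For a central simple algebra over $\mathbb K$, every $\mathbb K$-linear map $\mathcal S\to\mathcal S$ has the form $Y\mapsto\sum_i\alpha_iY\beta_i$ with $\alpha_i,\beta_i\in\mathcal S$ (Pierce, 1982, Chapter 12).

Let $\mathcal F$ consist of the functions in $\rho(\mathcal R)$ that take values in $\mathbb K$. It is a $\mathbb K$-algebra containing the constants, and it is invariant under the substitutions above. Its members satisfy both conclusions of Lemma 9. Apply the preceding fact to the coordinate functionals of a $\mathbb K$-basis of $\mathcal S$. It shows that every coordinate of $z\mapsto\rho(D\phi(z))$ lies in $\mathcal F$.

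For $u,v\in\mathcal F$, the functions $u(b+\cdot)$ and $v(b'+\cdot)$ are harmonic, and so is their product. Taking the Laplacian of the product at $0$ yields

$$\nabla u(b)\cdot\nabla v(b')=0\qquad\text{for all } b,b'\in V, \tag{9}$$

where the dot product is bilinear, without conjugation.

If $\mathbb K=\mathbb R$, taking $u=v$ and $b=b'$ shows that every $u\in\mathcal F$ is constant. The block then has type (a).

Suppose the block does not have type (a). Then $\mathbb K=\mathbb C$, and the center makes the factor a complex vector space on which $\mathcal S$ acts complex-linearly. Let $\mathcal T\ne0$ be the complex span of the real-linear maps $du(b):V\to\mathbb C$, over $u\in\mathcal F$ and $b\in V$. By (9), the dot product vanishes on $\mathcal T$. If both $\ell$ and $\bar\ell$ lie in $\mathcal T$, then $|\ell|^2=\ell\cdot\bar\ell=0$. Hence $\mathcal T\cap\overline{\mathcal T}=0$.

Let $\ell_1,\dots,\ell_m$ be a basis of $\mathcal T$. Their $2m$ real and imaginary parts are then linearly independent, so $\Pi=(\ell_1,\dots,\ell_m)$ maps $V$ onto $\mathbb C^m$. For $u\in\mathcal F$, the differential $du$ is everywhere a complex combination of the $\ell_j$. So $u=g\circ\Pi$ for a function $g$ with complex-linear differential, that is, an entire function. This gives $\rho(D\phi(z))=G(\Pi z)$.

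Each $du(b)$ is a locally uniform limit of the functions $(u(b+tz)-u(b))/t$, which lie in $\mathcal F$. Since $\mathcal F$ is an algebra, each $Q\circ\Pi$ is also a locally uniform limit of its members. Lemma 9 now gives (6).

Finally, suppose the architecture realizes a non-affine $\sigma$. Choose $i$ with $\mathbf e\in V_i\setminus V_{i-1}$. Differentiating $\phi(t\mathbf e)=\sigma(t)\mathbf e$ gives $D\phi(t\mathbf e)\mathbf e=\sigma'(t)\mathbf e$. The block on $V_i/V_{i-1}$ thus multiplies a fixed nonzero vector by the nonconstant function $\sigma'(t)$, and must have type (b). ∎

### C.2 Proof of Theorem 5

Sufficiency is Theorem 1. For necessity, we keep the notation of C.1.

If a subspace $U$ is invariant under $\mathcal A$, then for $u\in U$,

$$\phi(z+u)-\phi(z)=\int_0^1D\phi(z+tu)u\,dt\in U.$$

Simplicity therefore implies that $V$ is a simple $\mathcal A$-module, so there is only one block. It has type (b), because $\phi$ is not affine. Thus $V$ has a complex structure for which the weights and all the $D\phi(z)$ are complex-linear. In particular, $\phi$ is entire.

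All functions in $\mathcal R$ are now holomorphic, so $\Pi$ is complex-linear. For $u\in\mathcal F$ and $M\in\mathcal A$, the map $du(b)\circ M$ is the differential at $0$ of $z\mapsto u(b+Mz)$, and so lies in $\mathcal T$. It follows that $\ker\Pi$ is invariant under $\mathcal A$. As $\Pi\ne0$, its kernel is zero. Hence $\Pi$ is a complex-linear isomorphism, and (6) becomes (4). ∎

### C.3 Proof of Theorem 6

Let $\ell$ be a coordinate of $\Pi$ for a block of type (b). Choose $x$ maximizing $|\ell(x)|$ on the unit ball of $V$, and set $\gamma=\ell(\Gamma x)/\ell(x)$. Writing $R_0=\|\Gamma\|_\infty\ge1$, we have

$$|\gamma|\le R_0,\qquad\Pr(\gamma=0)\ge q,\qquad\mathrm E[Q(\gamma)]=Q(1)$$

for every polynomial $Q$, the last by (6).

Suppose $\gamma$ took finitely many values. Choose $Q$ equal to $1$ at $1$ and zero at every other value. Then $\Pr(\gamma=1)=1$, contradicting $q>0$. So $\Gamma$ takes infinitely many values.

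For $s>R_0$, the Taylor series of $(s-z)/(s+z)$ converges uniformly on $|z|\le R_0$. Taking real parts gives

$$\frac{s-1}{s+1}=\mathrm E\Big[\frac{s^2-|\gamma|^2}{|s+\gamma|^2}\Big]\ge q, \tag{10}$$

because the integrand is nonnegative and equals $1$ at $\gamma=0$. Letting $s\downarrow R_0$ gives $R_0\ge(1+q)/(1-q)$.

For uniqueness, let $\gamma$ be a scalar mask with drop rate $q$ that satisfies (4) and $|\gamma|\le R=(1+q)/(1-q)$. Let $s\downarrow R$ in (10). Fatou's lemma gives

$$\mathrm E\Big[\frac{R^2-|\gamma|^2}{|R+\gamma|^2}\,;\ |\gamma|<R\Big]\le q.$$

The atom at zero already contributes $q$, and the integrand is positive in the open disc. The remaining mass $1-q$ therefore lies on the circle $|\gamma|=R$. This mass, the identities $\mathrm E[\gamma^k]=1$ and their conjugates determine all Fourier coefficients of the measure on the circle. Hence the law of $\gamma$ is $\mu_q$. ∎
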